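# The Width of a Structural Constraint: When Are Main Effects Reliable in Additive Models with Interactions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models with interactions are often fitted under structural constraints such as weak or strong hierarchy, and these constraints have been observed to stabilize the fitted main effects. We study how much a constraint can help, for every possible constraint. To any family of admissible sets of components we attach one combinatorial number, its *cover width* $W$. Up to a polylogarithmic factor, the main effect of a feature can be estimated at rate $n^{-1/2}$, despite interactions among the other features, if and only if $W\lesssim\sqrt n$. The upper bound allows those features to be arbitrarily dependent. Up to the same factor, $W$ is the minimax rate for the sum of coefficients and for signal detection under arbitrary structured sparsity. The proofs rest on a dichotomy for every finite set of nonnegative signals in $\mathbb R^P$. Either a second-moment calculation shows that the set is undetectable, or a linear scan detects it after amplification by $O(\sqrt{\log P})$. We compute $W$, up to logarithms, for both hierarchies and for every fixed interaction graph.

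## 1 Introduction

An additive model with interactions writes a regression function as

$$g(x)=\sum_j f_j(x_j)+\sum_{(j,k)}f_{j,k}(x_j,x_k)+\cdots. \tag{1}$$

Users interpret the model by reading its components, starting with the main effects. A good fit must therefore estimate individual components accurately, in addition to predicting well.

Ibrahim, Afriat, Behdin and Mazumder [1] attach a binary gate to each component and impose structure through relations among the gates. *Weak hierarchy* admits an interaction when at least one of its main effects is selected, and *strong hierarchy* requires both. In their experiments these constraints usually change predictive accuracy little, yet they visibly narrow the spread of the fitted main effects [1, Sec. 6.4]. The theory in [1] covers prediction without hierarchy. This leaves a general question: **which structural constraints make a main effect reliable?**

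Counting the admissible models does not answer it. Allowing every subset of a candidate list gives the most models, but an estimator can then adjust for the whole list and select nothing. In general one should select among *blocks* of components, which need not be admissible themselves. We show that, up to logarithms, no method reaches the parametric rate unless some choice of blocks does.

**Contributions.**

1. We define the cover width $W$ of an arbitrary constraint. It determines, up to a polylogarithmic factor, when a main effect is estimable at the parametric rate (Theorem 1).
2. In orthogonal designs, $W$ gives the minimax rates for the sum of coefficients and for detection, for every family of supports (Theorem 2).
3. We locate the detection threshold of every finite set of nonnegative signals within a factor $O(\sqrt{\log P})$ (Theorem 3). This covers all the combinatorial testing problems of [16].
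4. We identify when weak and strong hierarchy help, and give a formula for any fixed interaction graph (Proposition 4).

## 2 Related Work

**Structural constraints.** Hierarchical interactions are studied in [2], and minimax prediction rates under hierarchy in [3, 4]. Those rates concern the whole regression function.

**Inference for one component.** For $s$-sparse linear regression with $s$ well below $\sqrt p$, optimal confidence intervals have length $n^{-1/2}+s\log(p)/n$ [5]. Debiasing extends to group sparsity [6] and to sparse additive models [7]. The condition in [6] is, roughly, that the number of active coefficients plus the selection entropy be $o(\sqrt n)$. Recent black-box results [8, 9, 10] are sharp for the *worst* class with given approximation and estimation errors. We ask for the answer for each given class.

**Functionals over unions of convex sets.** Cai and Low [11] and Juditsky and Nemirovski [12] treat general finite unions. Their upper and lower bounds differ by a power of the logarithm of the number of pieces, which here can be polynomial in the sparsity. We take the min–max combination of pairwise estimators from [12].

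**Detection.** Sharp rates are known for sparse vectors [13], submatrices [14] and sparse additive models [15], among other structures. Addario-Berry, Broutin, Devroye and Lugosi [16] formulate the problem for an arbitrary family of sets and give bounds that match in particular cases. We know of no earlier characterization, within polylogarithmic factors, for all families.

**Covers and spread measures.** Lemma A.2 is analogous to the relation between covers and thresholds in the Kahn–Kalai theorems [17, 18], although it does not use them. Indexing a large set by a short word resembles the container method [19]. Square roots of conditional distributions were used for nonnegative tensors in [20]. Our regression lower bound perturbs both nuisance functions together, following [21].

## 3 Problem Formulation

### 3.1 Constraints as families of sets

Each of $p$ features takes one of $m\ge2$ values, for example the bins of a tree-based shape function. The candidate components form a family $\mathcal I$ of nonempty subsets of $[p]$, each of size at most $d$. Component $e$ is an arbitrary function of $x_e$, so it has $M_e=m^{|e|}$ parameters. For $A\subseteq\mathcal I$, put

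$$\dim A=\sum_{e\in A}M_e,\qquad V_A=\Big\{\sum_{e\in A}f_e(x_e)\Big\}.$$

Write $P=|\mathcal I|$, $N=\dim\mathcal I$ and $\Lambda=\log(4N)=O(d\log(pm))$.

A *structural constraint* is any nonempty family $\mathbb G$ of nonempty subsets of $\mathcal I$, called *admissible* sets. Any logical relation among the gates of [1], together with any sparsity budget, has this form.

### 3.2 Cover width

A *code* assigns a length $h(B)\in[1,\infty]$ to each nonempty block $B\subseteq\mathcal I$, subject to $\sum_Be^{-h(B)}\le1$. The *price* of a block is $\sqrt{h(B)(\dim B+h(B))}$. The cover width is

$$W=W(\mathbb G)=\inf_h\ \max_{S\in\mathbb G}\ \min_{B_1\cup\dots\cup B_r\supseteq S}\ \sum_{i=1}^r\sqrt{h(B_i)\big(\dim B_i+h(B_i)\big)}. \tag{2}$$

Define $W_D$ in the same way, allowing only covers with $\sum_i\dim B_i\le D$. A cover of total price $K$ has total dimension at most $K^2$. Hence $W_D=W$ whenever $D>W^2$.

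## 4 The Estimator

Let $u\in\{-1,1\}$ be one further feature, whose main effect $\theta u$ is the target. We use $u$ and $y$ also for the vectors of $n$ observations, and identify $V_A$ with its values on the sample.

For each pair $S,S'\in\mathbb G$, choose weights that give an unbiased estimate under both models:

$$\langle w_{SS'},u\rangle=1,\qquad w_{SS'}\perp V_{S\cup S'}. \tag{3}$$

Subject to (3), choose all the weights jointly to minimize

$$\Omega=\mathbb E_Z\max_{S,S'}|\langle w_{SS'},Z\rangle|,\qquad Z\sim N(0,I_n).$$

Then set

$$\hat\theta=\min_{S\in\mathbb G}\max_{S'\in\mathbb G}\langle w_{SS'},y\rangle, \tag{4}$$

with $\hat\theta=0$ if (3) is infeasible. The program is convex and has no tuning parameter, but it can be exponentially large. Its objective resembles the simultaneous bound of post-selection inference [22], with all unbiased weights allowed in place of least squares.

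## 5 Statistical Theory

**Model Setup.** We observe $n$ independent copies of $(u,x,y)$, where

$$y=\theta u+g(x)+\varepsilon,\qquad g\in V_S\text{ for some }S\in\mathbb G.$$

We assume:

- **(A1)** $\kappa\le\mathbb P(u=1\mid x)\le1-\kappa$ for a fixed $\kappa\in(0,1/4]$.
- **(A2)** $\mathbb E[e^{t\varepsilon}\mid u,x]\le e^{t^2/2}$ for all real $t$.

The law of $(u,x)$ is otherwise arbitrary and unknown. Let $\mathcal R_n(\mathbb G)$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(|\hat\theta-\theta|>r)\le1/4$ throughout the model. Constants, including those in $\lesssim$, depend only on $d$ and $\kappa$.

**Main Results.**

**Theorem 1.** *There is $c\in(0,1)$ such that the following hold for every structural constraint.*

*(1) For all $n$,*
$$\mathcal R_n(\mathbb G)\gtrsim\frac1{\sqrt n}+\min\Big\{\frac{W}{n\Lambda^{5/2}},\ n^{-1/3}\Big\}.$$

*(2) If $W_{cn}\le cn$, the estimator (4) attains*
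$$\mathcal R_n(\mathbb G)\lesssim\frac1{\sqrt n}+\frac{W_{cn}}n.$$

*In particular, $W\le c\sqrt n$ is sufficient for the rate $n^{-1/2}$, and $W=O(\sqrt n\,\Lambda^{5/2})$ is necessary.*

The upper bound needs no eigenvalue condition and no model for $\mathbb E[u\mid x]$. The lower bound uses nearly uniform, nearly independent features, and its $\mathbb E[u\mid x]$ obeys the constraint. Above the threshold, the two bounds still match up to logarithms if nearly optimal covers have dimension at most $cn$ and $W\le n^{2/3}$.

For orthogonal designs these two restrictions disappear. The *total error* of a test is its type I error plus its largest type II error.

**Theorem 2.** *Let $\mathcal I$ be any finite set with positive integer sizes $M_e$. Observe $y\sim N(\beta,I_N)$, with coordinates grouped by component, where $\beta$ vanishes outside some $S\in\mathbb G$.*

*(1) There are estimators with*
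$$\mathbb E\Big|\hat L-\sum_j\beta_j\Big|\lesssim W,\qquad \mathbb E\big|\hat Q-\|\beta\|^2\big|\lesssim W+\|\beta\|.$$

*(2) Let $R=W/(10^3\Lambda^{5/2})$. Every test of $\beta=0$ against $\sum_j\beta_j=R$ has total error at least $0.95$. So does every test of $\beta=0$ against $\|\beta\|^2=R$.*

Thus the minimax error for $\sum_j\beta_j$ and the squared detection radius both equal $W$ within a factor $O(\Lambda^{5/2})$. The constants in Theorem 2 are absolute.

Both lower bounds come from the mechanism behind our last theorem. For a finite nonempty $T\subset[0,\infty)^P$, define its *energy*

$$\mathcal E(T)=\min_\pi\ \mathbb E\,e^{\langle t,t'\rangle},$$

where $t,t'$ are independent draws from a probability measure $\pi$ on $T$.

**Theorem 3.** *Observe $y\sim N(\beta,I_P)$.*

*(1) If $\mathcal E(T)\le1.01$, every test of $\beta=0$ against $\beta\in T$ has total error at least $0.95$.*

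*(2) If $\mathcal E(T)>1.01$, a scan over linear statistics tests $\beta=0$ against $\beta\in\lambda T$ with total error at most $0.05$, for every $\lambda\ge750\sqrt{\log(50P)}$.*

Take $T=\{a\mathbf 1_S:S\in\mathcal C\}$ for any family of sets $\mathcal C$. The theorem then locates the critical amplitude $a$ in the problem of [16] within a factor $O(\sqrt{\log P})$.

**Discussion of previous work.** Lower bounds such as those in [5, 13, 14, 15] start from a prior designed for the structure at hand. We take the prior of least energy. If even this prior fails, its moments define a tree of linear tests, and the level sets of those tests form a cheap cover. The loss therefore depends on $\log N$, whereas the general bounds of [11, 12] lose a power of $\log|\mathbb G|$.

## 6 Examples

Let $\mathcal I$ consist of all main effects and pairwise interactions, with $p\ge4$. The *core number* of a vertex is the largest $j$ such that the vertex lies in a subgraph of minimum degree at least $j$.

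**Proposition 4.** *(1) Allow at most $k$ main effects and $s$ interactions, where $2\le k\le\min(s,p)$. Then $W^\circ\lesssim W\lesssim W^\circ\log p$, with $W^\circ$ as follows.*

| Constraint | $W^\circ$ |
|---|---|
| No hierarchy | $m\min\{s,\ p\}$ |
| Weak hierarchy | $m\min\{s,\ p,\ k\sqrt p\}$ |
| Strong hierarchy | $m\min\{s,\ p,\ k\sqrt k\}$ |

*(2) Let $\Gamma$ be a graph on $k\le\sqrt p$ vertices, none isolated. Let $\mathbb G$ consist of all copies of $\Gamma$, with vertices as main effects and edges as interactions. Then, within a factor $O(\log p)$ on either side, $W$ equals*
$$m\sum_{v\in\Gamma}\sqrt{\operatorname{core}(v)}.$$

Up to logarithms, strong hierarchy can help only when there are more than $\sqrt k$ interactions per main effect. Weak hierarchy needs more than $\sqrt p$. In the setting of part (2), knowing the exact shape of a forest, a planar graph or a bounded-degree graph gains only logarithmic factors.

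## 7 Conclusion

One combinatorial quantity decides, up to logarithms, whether a structural constraint permits parametric accuracy for a main effect. The same quantity governs detection and estimation of the coefficient sum under that constraint.

Our results concern sampling error for a feature that has no interactions of its own. They do not describe the variation between training runs plotted in [1], and they make no claim about running time. We leave open the exact logarithmic factor and the full rate above the threshold for unknown designs.

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

A prime on a random object denotes an independent copy, and $Z$ is a standard Gaussian vector. We use five standard facts. In the first two, $\xi$ has independent centered entries with $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$.

- **(F1)** For an orthogonal projection $\Pi$ of rank $r$, $\mathbb P(\|\Pi\xi\|>\sqrt r+\sqrt{2\tau})\le e^{-\tau}$ [23].
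- **(F2)** For any finite set of vectors $w$, $\mathbb E\max_w|\langle w,\xi\rangle|\le C\,\mathbb E\max_w|\langle w,Z\rangle|$. This is Talagrand's comparison inequality [24, Sec. 8.6].
- **(F3)** Let $\omega$ have independent uniform signs. If a matrix $B$ has zero diagonal and $\|B\|_F$ is below an absolute constant, then $\mathbb Ee^{\omega^\top B\omega}\le e^{C\|B\|_F^2}$ [24, Sec. 6.2].
- **(F4)** A mixture of $N(\beta,I)$ has $\chi^2$-divergence $\mathbb Ee^{\langle\beta,\beta'\rangle}-1$ from $N(0,I)$. Every test between them has total error at least $1-\frac12\sqrt{\chi^2}$.
- **(F5)** A hypergeometric variable $X$ satisfies $\mathbb Ee^{\tau X}\le e^{2\tau\mathbb EX}$ for $0\le\tau\le1$, by comparison with the binomial [25].

### A.2 Technical Lemmas

A *word* $J$ is a finite, possibly empty, sequence of elements of $[P]$. Its length is $|J|$, and $t_J$ is the product of the corresponding coordinates of $t$.

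**Lemma A.1 (a tree of tests).** *If $\mathcal E(T)>1.01$, there are nonnegative vectors $v_J$ with $\|v_J\|\le1$, one for each word, such that every $t\in T$ satisfies*
$$\langle v_J,t\rangle>\sqrt{|J|+1}\,/250\quad\text{for some }J.$$

*Proof.* Let $\pi$ minimize the energy, and write $\mathcal E=\mathcal E(T)$ and $\mu_J=\mathbb E_\pi t_J\ge0$. Moving an infinitesimal mass to a point $t\in T$ cannot lower the energy. Expanding the exponential, this gives

$$\sum_J\frac{\mu_Jt_J}{|J|!}=\mathbb E_{t'\sim\pi}e^{\langle t,t'\rangle}\ \ge\ \mathcal E=\sum_J\frac{\mu_J^2}{|J|!}\qquad(t\in T). \tag{A.1}$$

Define $b_J\ge0$ by $b_J^2=\sum_K\mu_K^2/|K|!$, where $K$ ranges over words that begin with $J$, including $J$ itself. Then

$$b_\emptyset=\sqrt{\mathcal E},\qquad \sum_jb_{Jj}^2\le b_J^2,\qquad \mu_J\le b_J\sqrt{|J|!}.$$

Put $v_J(j)=b_{Jj}/b_J$, and $v_J=0$ if $b_J=0$. Then $\|v_J\|\le1$.

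Let $\epsilon=1/250$. Suppose some $t\in T$ has $\langle v_J,t\rangle\le\epsilon\sqrt{|J|+1}$ for every $J$. Set $a_r=\sum_{|J|=r}b_Jt_J$. Because $b_Jt_J\ge0$,

$$a_{r+1}=\sum_{|J|=r}b_Jt_J\langle v_J,t\rangle\le\epsilon\sqrt{r+1}\,a_r.$$

Hence $a_r\le\epsilon^r\sqrt{r!\,\mathcal E}$. By (A.1),

$$\mathcal E\le\sum_r\frac{a_r}{\sqrt{r!}}\le\frac{\sqrt{\mathcal E}}{1-\epsilon}.$$

So $\mathcal E\le(1-\epsilon)^{-2}<1.01$, a contradiction. ∎

**Lemma A.2 (large width gives a spread set).** *Let $0<R\le W/(10^3\Lambda^{5/2})$. There is a random set $A$, always contained in an admissible set and satisfying $\dim A\ge R$, such that*

$$\mathbb E\exp\Big(R^2\frac{\dim(A\cap A')}{\dim A\,\dim A'}\Big)\le1.01. \tag{A.2}$$

*Proof.* Suppose there is no such random set. We construct a code showing that $W<10^3R\Lambda^{5/2}$.

For each subset $A$ of an admissible set with $\dim A\ge R$, define $t^A\in\mathbb R^{\mathcal I}$ by

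$$t^A_e=\frac{R\sqrt{M_e}}{\dim A}\,\mathbf 1\{e\in A\}.$$

Let $T$ be the set of these vectors. The exponent in (A.2) is $\langle t^A,t^{A'}\rangle$. If $T$ is nonempty, then $\mathcal E(T)>1.01$ and Lemma A.1 supplies vectors $v_J$. If $T$ is empty, put $v_J=0$.

*The blocks.* For $\tau>0$ let $B_{J,\tau}=\{e:v_J(e)>\tau\sqrt{M_e}\}$. This set is empty for $\tau\ge1$, and

$$\int_0^12\tau\dim B_{J,\tau}\,d\tau=\|v_J\|^2\le1.$$

Splitting the range at $N^{-1/2}$ and applying Cauchy–Schwarz above that point gives

$$\int_0^1\sqrt{\dim B_{J,\tau}}\,d\tau\le1+\tfrac12\sqrt{\log N}\le2\sqrt\Lambda.$$

If $t^A\in T$, then for some word $J$,

$$\int_0^1\dim(B_{J,\tau}\cap A)\,d\tau=\frac{\dim A}R\langle v_J,t^A\rangle>\frac{\sqrt{|J|+1}\,\dim A}{250R}.$$

Comparing the last two integrals yields a block $B=B_{J,\tau}$ with

$$\sqrt{(|J|+1)\dim B}<500R\sqrt\Lambda\ \frac{\dim(B\cap A)}{\dim A}. \tag{A.3}$$

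*The cover.* We use the greedy rule of [26]. Given $S\in\mathbb G$, start from $A=S$. While $\dim A\ge R$, take a block satisfying (A.3) and remove it from $A$. The integer $\dim A$ falls at every step. The fractions in (A.3) therefore sum to at most $1+\frac12+\dots+\frac1N\le\Lambda$, and the chosen blocks satisfy

$$\sum\sqrt{(|J|+1)\dim B}\le500R\Lambda^{3/2}.$$

Cover the remainder, whose dimension is less than $R$, by singletons.

*The code.* Give $B_{J,\tau}$ the length $(|J|+1)\Lambda$, and give each singleton the length $\Lambda$. A block that receives several lengths keeps the smallest, and all other blocks get infinite length. Each word has at most $P$ distinct nonempty level sets, and $P\le N$. Hence

$$\sum_Be^{-h(B)}\le\sum_{r\ge0}P^{r+1}(4N)^{-(r+1)}+\frac P{4N}\le\frac13+\frac14.$$

*The price.* Covering any set $A$ by singletons costs at most $\sqrt2\Lambda\dim A$. A chosen block with $\dim B\ge|J|+1$ costs at most $\sqrt2\Lambda\sqrt{(|J|+1)\dim B}$. If $\dim B<|J|+1$, replace the block by its singletons, which obey the same bound. Altogether

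$$W\le\sqrt2\Lambda\,(500R\Lambda^{3/2}+R)<10^3R\Lambda^{5/2}.\qquad∎$$

**Lemma A.3 (converse).** *Let $t\in[0,\infty)^{\mathcal I}$ be random with $\mathbb Ee^{\langle t,t'\rangle}\le2$. Suppose that, with probability at least $1/2$, $t$ vanishes outside an admissible set and $\sum_e\sqrt{M_e}\,t_e\ge R$. Then $W\ge R/4$.*

*Proof.* For a unit vector $v$,

$$\mathbb E\langle v,t\rangle^r\le\|\mathbb Et^{\otimes r}\|=(\mathbb E\langle t,t'\rangle^r)^{1/2}\le\sqrt{2\,r!}.$$

Since $\sqrt{(2r)!}\le2^rr!$, it follows that $\mathbb Ee^{\langle v,t\rangle^2/4}\le2\sqrt2$.

Fix a code, and let $v_B$ be the unit vector with entries $\sqrt{M_e/\dim B}$ on $B$. By Markov's inequality, $\sum_Be^{-h(B)+\langle v_B,t\rangle^2/4}\le6$ with probability greater than $1/2$. On this event $\langle v_B,t\rangle\le4\sqrt{h(B)}$ for all $B$.

Some realization of $t$ lies in both this event and the event of the hypothesis. Every cover of its admissible set satisfies

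$$R\le\sum_i\sqrt{\dim B_i}\,\langle v_{B_i},t\rangle\le4\sum_i\sqrt{h(B_i)\dim B_i}.\qquad∎$$

The next lemma arranges a cover as in generic chaining [24, Ch. 8]. Order its blocks by decreasing $\dim B_i/h(B_i)$, and put $H_i=\sum_{j\le i}h(B_j)$. Block $i$ has *level* $\ell\ge0$ if $2^{\ell-1}<H_i\le2^\ell$. Let $D_\ell$ be the total dimension at level $\ell$, and let $\ell^*$ be the top level. The *$\ell$-prefix* is the ordered list of blocks of level at most $\ell$. Its union is $U_\ell$, and $U_{-1}=\emptyset$.

**Lemma A.4 (levels).** *A cover of total price $K<\infty$ satisfies*
$$\sum_{\ell\le\ell^*}\big(\sqrt{2^\ell D_\ell}+2^\ell\big)\le8K.$$
*For a fixed code, there are at most $e^{2^{\ell+1}}$ possible $\ell$-prefixes.*

*Proof.* Put $\phi=\sqrt{\dim B_i/h(B_i)}$ on $(H_{i-1},H_i]$. This function is nonincreasing, and $\int\phi\le K$. A block at level $\ell$ has dimension at most $h(B_i)\phi(2^{\ell-1})^2$. Therefore

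$$\sqrt{2^\ell D_\ell}\le2^\ell\phi(2^{\ell-1})\le4\int_{2^{\ell-2}}^{2^{\ell-1}}\phi.$$

These terms sum to at most $4K$. Also $\sum_{\ell\le\ell^*}2^\ell\le4\sum_ih(B_i)\le4K$.

Since $\sum_Be^{-h(B)}\le1$, at most $e^{2^\ell}$ lists of exactly $r$ blocks have total length at most $2^\ell$. Only $0\le r\le2^\ell$ is possible, and $2^\ell+1\le e^{2^\ell}$. ∎

**Lemma A.5 (union bound).** *Attach to each $\ell$-prefix, for each $\ell$, a variable $X\ge0$ with $\mathbb P(X>C\tau)\le2e^{-\tau2^\ell}$ for all $\tau\ge1$. The supremum of all these variables has expectation $O(C)$.*

*Proof.* For $\tau\ge3$, the supremum exceeds $C\tau$ with probability at most $2\sum_\ell e^{-(\tau-2)2^\ell}\le4e^{-(\tau-2)}$. Integrate over $\tau$. ∎

### A.3 Proof of Theorem 1

**Lower bound.** The term $n^{-1/2}$ follows by comparing $\theta=0$ with a small multiple of $n^{-1/2}$, taking $g=0$ and Gaussian noise.

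For the other term, let $c_1$ be a small absolute constant and set

$$R=\min\Big\{\frac W{10^3\Lambda^{5/2}},\ c_1n^{2/3}\Big\},\qquad \rho=\frac R{3^{d+1}n}.$$

Thus $n\rho^3\le c_1^3$. We show that $\mathcal R_n\ge\rho/2$.

*The prior.* Let $m_0$ be the largest power of two not exceeding $m$. Identify $m_0$ of the values of each feature with a Boolean cube. Under the null law $\mathbb P_0$, the features are independent and uniform on these values, and $u,y$ are independent uniform signs. This law belongs to the model, with $\theta=0$.

Let $\mathcal X_A$ be the set of Walsh characters that depend on exactly the features of some $e\in A$. Component $e$ contributes $(m_0-1)^{|e|}$ characters, and $m_0-1\ge m/3$. Hence

$$3^{-d}\dim A\le|\mathcal X_A|\le\dim A.$$

Draw $A$ from Lemma A.2, draw independent uniform signs $\omega_\chi$, and put

$$g=\sqrt{\rho/|\mathcal X_A|}\sum_{\chi\in\mathcal X_A}\omega_\chi\chi.$$

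Then $g\in V_A$ and $\mathbb E_0g^2=\rho$. Call $g$ *good* if $\mathbb E_0g^8\le10500\rho^4$. The average of $g(x)^8$ over the signs is at most $105\rho^4$, so $g$ is good with probability at least $0.99$. A good $g$ satisfies $\mathbb E_0g^4\le103\rho^2$.

For good $g$, define a law $\mathbb P_g$ as follows. Draw $x$ from its null law conditioned on $|g(x)|\le1/2$. Then draw signs $u$ and $y$ with

$$\mathbb E[u\mid x]=g(x),\qquad \mathbb E[y\mid u,x]=g(x)-\rho u.$$

Assumption (A1) holds, and (A2) holds by Hoeffding's lemma. So $\mathbb P_g$ belongs to the model, with $\theta=-\rho$.

*The likelihood.* Consider the possibly signed function

$$L_g=(1+ug)\big(1+y(g-\rho u)\big)=1+ug+(1-\rho)yg+uy(g^2-\rho),$$

which has $\mathbb E_0L_g=1$. The density $\tilde L_g$ of $\mathbb P_g$ with respect to $\mathbb P_0$ is $L_g\mathbf 1\{|g|\le1/2\}$, normalized. On $\{|g|>1/2\}$ we have $1+|L_g|\le Cg^8$. Hence $\|\tilde L_g-L_g\|_1\le C\rho^4$ for good $g$, and

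$$\|\tilde L_g^{\otimes n}-L_g^{\otimes n}\|_1\le(1+C\rho^4)^n-1\le0.02 \tag{A.4}$$

if $c_1$ is small.

Orthogonality of $1,u,y,uy$ gives

$$\mathbb E_0L_gL_{g'}=1+\gamma\,\mathbb E_0gg'+\Delta,$$

where $\gamma=1+(1-\rho)^2\le2$ and $\Delta=\mathbb E_0(g^2-\rho)(g'^2-\rho)$. For good $g,g'$ and small $c_1$, the right side is positive. Its $n$th power is then at most $\exp(n\gamma\,\mathbb E_0gg'+n\Delta)$.

*The linear term.* Average over the signs using $\cosh a\le e^{a^2/2}$, and then apply (A.2):

$$\mathbb Ee^{2n\gamma\mathbb E_0gg'}\le\mathbb E\exp\Big(8\cdot9^dn^2\rho^2\frac{\dim(A\cap A')}{\dim A\,\dim A'}\Big)\le1.01.$$

*The quadratic term.* Fix $A$ and a good $g'$. Then $2n\Delta=\omega^\top B\omega$, where

$$B_{\chi\psi}=\frac{2n\rho}{|\mathcal X_A|}\,\mathbb E_0[(g'^2-\rho)\chi\psi].$$

The diagonal of $B$ vanishes. Within each row the characters $\chi\psi$ are distinct, so Bessel's inequality applies. Since $|\mathcal X_A|\ge3^{-d}R=3n\rho$,

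$$\|B\|_F^2\le\frac{4n^2\rho^2}{|\mathcal X_A|}\,\mathbb E_0g'^4\le138\,n\rho^3.$$

By (F3), $\mathbb E_\omega e^{2n\Delta}\le1.01$ if $c_1$ is small.

*Conclusion.* Let $\bar L=\mathbb E[L_g^{\otimes n}\mid g\text{ good}]$. The last two bounds and Cauchy–Schwarz give

$$\mathbb E_0\bar L^2\le1.01/0.99^2<1.031.$$

Since $\mathbb E_0\bar L=1$, we have $\|\bar L-1\|_1<0.18$. By (A.4), the mixture of the laws $\mathbb P_g^n$ is within total variation $0.1$ of $\mathbb P_0^n$. If $\mathcal R_n<\rho/2$, thresholding an estimator would distinguish the two with total error at most $1/2$, which is impossible.

**Upper bound.** Let $S^*$ be the true admissible set. If $S$ or $S'$ equals $S^*$, then $\langle w_{SS'},y\rangle=\theta+\langle w_{SS'},\varepsilon\rangle$. Moreover,

$$\min_S\langle w_{SS^*},y\rangle\le\hat\theta\le\max_{S'}\langle w_{S^*S'},y\rangle.$$

Therefore $|\hat\theta-\theta|\le\max_{S,S'}|\langle w_{SS'},\varepsilon\rangle|$. By (F2), the expected error given the design is $O(\Omega)$. By Markov's inequality, it suffices to show that with probability at least $0.9$ some feasible weights have objective $O(n^{-1/2}+W_{cn}/n)$.

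Condition on $x_1,\dots,x_n$ and set $\xi_i=u_i-\mathbb E[u_i\mid x_i]$. The $\xi_i$ are independent, centered and 1-sub-Gaussian. Also $\xi_iu_i\in[0,2]$ has mean at least $3\kappa$. Hence $\langle\xi,u\rangle\ge2\kappa n$ with probability at least $1-e^{-\kappa^2n/2}$. This probability exceeds $0.95$ for small $c$, because $1\le W_{cn}\le cn$ forces $n\ge1/c$.

Fix a code under which every admissible set has a cover of price at most $2W_{cn}$ and dimension at most $cn$. For each pair $(S,S')$, concatenate the two covers and arrange the result in levels. Let $\Pi_\ell$ be the projection onto the orthogonal complement of $V_{U_{\ell-1}}$ in $V_{U_\ell}$. It has rank at most $D_\ell$ and is determined by the $\ell$-prefix.

By (F1), Lemma A.5 and Markov's inequality, with probability at least $0.95$,

$$\|\Pi_\ell\xi\|\le C\big(\sqrt{D_\ell}+2^{\ell/2}\big)\quad\text{for all pairs and all levels.} \tag{A.5}$$

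Put $\Pi=\sum_{\ell\le\ell^*}\Pi_\ell$. By orthogonality and Lemma A.4, $\|\Pi\xi\|^2\lesssim cn+W_{cn}$. For small $c$ this is at most $\kappa^2n$. Then $\langle\xi-\Pi\xi,u\rangle\ge\kappa n$, and

$$w_{SS'}=\frac{\xi-\Pi\xi}{\langle\xi-\Pi\xi,u\rangle}$$

satisfies (3).

Let $\Xi$ be the supremum of $|\langle\Pi_\ell\xi,Z\rangle|/(2^{\ell/2}\|\Pi_\ell\xi\|)$ over all levels and prefixes, with $0/0=0$. Lemma A.5 gives $\mathbb E_Z\Xi\lesssim1$. By (A.5) and Lemma A.4, every pair satisfies

$$|\langle\Pi\xi,Z\rangle|\lesssim\Xi\sum_{\ell\le\ell^*}\big(\sqrt{2^\ell D_\ell}+2^\ell\big)\lesssim\Xi\,W_{cn}.$$

Finally $\mathbb E_Z|\langle\xi,Z\rangle|\le2\sqrt n$. So these weights have objective $O(n^{-1/2}+W_{cn}/n)$.

If $W\le c\sqrt n$, then $W^2<cn$ and $W_{cn}=W\le cn$. This gives the sufficiency statement, and part (1) gives necessity. ∎

### A.4 Proof of Theorem 2

(1) Fix a code with covers of price at most $2W$. For each pair $(S,S')$, concatenate the two covers, and let $U$ be the set of coordinates in their union. Define

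$$\hat L_{SS'}=\sum_{j\in U}y_j,\qquad \hat Q_{SS'}=\sum_{j\in U}(y_j^2-1),$$

and combine each family by the min–max rule (4). Write $y=\beta+Z$. When $S$ or $S'$ is the true set, the two errors are

$$\sum_{j\in U}Z_j\qquad\text{and}\qquad 2\langle\beta,Z\rangle+\sum_{j\in U}(Z_j^2-1).$$

Split each sum over the pieces $U_\ell\setminus U_{\ell-1}$, which contain at most $D_\ell$ coordinates. By Bernstein's inequality, the absolute partial sums divided by $\sqrt{2^\ell D_\ell}+2^\ell$ satisfy the hypothesis of Lemma A.5. By Lemma A.4, the maximum over pairs of each absolute sum has expectation $O(W)$. The term $2\langle\beta,Z\rangle$ does not depend on the pair and has expected size at most $2\|\beta\|$. The min–max inequality of Section A.3 completes the proof.

(2) Draw $A$ from Lemma A.2. For the sum, set $\beta_j=R/\dim A$ on the coordinates of $A$. For the norm, set $\beta_j=\pm\sqrt{R/\dim A}$ there, with independent uniform signs. In both cases (A.2) gives $\mathbb Ee^{\langle\beta,\beta'\rangle}\le1.01$. Apply (F4). ∎

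### A.5 Proof of Theorem 3

Part (1) is (F4). For part (2), take the vectors of Lemma A.1 and reject when

$$\langle v_J,y\rangle>\tau_J:=\sqrt{2(|J|+1)\log(50P)}\quad\text{for some word }J.$$

The type I error is at most $\sum_{r\ge0}P^r(50P)^{-(r+1)}\le1/49$. If $\beta=\lambda t$ with $t\in T$, some word has $\langle v_J,\beta\rangle>2\tau_J$. The type II error is therefore at most $1/50$. ∎

### A.6 Proof of Proposition 4

**(1) Upper bounds.** Each row below defines a code.

| Blocks | Length | Total price | Applies to |
|---|---|---|---|
| Singletons | $2\log p$ | $O(ms\log p)$ | all three |
| The whole of $\mathcal I$ | $1$ | $O(mp)$ | all three |
| All components containing a given feature | $\log p$ | $O(mk\sqrt p\log p)$ | weak |
| All components within a given set of $k$ features | $k\log p$ | $O(mk^{3/2}\log p)$ | strong |

**Lower bounds.** Let $p_0=\lfloor p/2\rfloor$. Choose integers $a\le b$ as follows:

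- no hierarchy: $a=b=p_0$;
- weak hierarchy: $a=\min(k,p_0)$ and $b=p_0$;
- strong hierarchy: $a=b=\lfloor k/2\rfloor$.

Put $\nu=\frac14\min\{s,a\sqrt b,p_0\}$ and $q=\nu/(ab)$. Then $m\nu\asymp W^\circ$ and $q^2b\le1/16$. If $\nu<8$, the trivial bound $W\ge m$ suffices.

Otherwise, take two disjoint groups of $p_0$ features. Choose $a$ features uniformly from the first group and $b$ from the second. Keep each of the $ab$ interactions between them independently with probability $q$, and let $t$ be the indicator vector of those kept.

By Chebyshev's inequality, their number lies in $[\nu/2,3\nu/2]$ with probability at least $1/2$. In that case they lie in an admissible set. Its main effects are none, the $a$ chosen features, or all $a+b$ chosen features, in the three cases respectively.

Let $X$ and $Y$ be the numbers of features shared by two independent draws in the two groups. They are independent and hypergeometric, with means $a^2/p_0$ and $b^2/p_0$. Two applications of (F5) give

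$$\mathbb Ee^{\langle t,t'\rangle}\le\mathbb Ee^{2q^2XY}\le\mathbb Ee^{4q^2Y\,\mathbb EX}\le e^{8\nu^2/p_0^2}<2.$$

Lemma A.3 now gives $W\ge m\nu/8$.

**(2)** Let $C_\ell$ be the set of vertices with core number at least $2^\ell$. Then

$$\sum_\ell2^{\ell/2}|C_\ell|\asymp\sum_v\sqrt{\operatorname{core}(v)}.$$

For the upper bound, note that $C_{\ell+1}$ is obtained from $C_\ell$ by repeatedly deleting vertices of degree below $2^{\ell+1}$. So at most $2^{\ell+1}|C_\ell|$ edges lie inside $C_\ell$ but not inside $C_{\ell+1}$. Make each copy of this edge set, if nonempty, a block of length $2|C_\ell|\log p$. Give each main effect the length $2\log p$. The weights $e^{-h}$ sum to at most $k/p^2+1/p\le1$, and the total price is

$$O\Big(m\log p\sum_\ell2^{\ell/2}|C_\ell|\Big).$$

For the lower bound, fix $\ell$ with $C_\ell$ nonempty. Let each vertex of $C_\ell$ choose $2^\ell$ of its edges inside $C_\ell$. The chosen graph has at least $2^{\ell-1}|C_\ell|$ edges, and any $j$ of its vertices span at most $2^\ell j$ edges.

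Embed this graph uniformly at random in $[p]$, and put $t_e=2^{-\ell/2}/2$ on its edges. If two independent embeddings share $X$ vertices, then $\langle t,t'\rangle\le X/4$. Since $\mathbb EX\le k^2/p\le1$, (F5) gives $\mathbb Ee^{\langle t,t'\rangle}<2$. Lemma A.3 yields

$$W\ge m2^{\ell/2}|C_\ell|/16.$$

There are $O(\log p)$ nonempty levels, so choosing the best one finishes the proof. ∎
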